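\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark*}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{An Elementary Proof of Finite Support for the Degraded Discrete-Time Poisson Wiretap Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the degraded discrete-time Poisson wiretap channel with positive dark currents and nonidentical receivers. Soltani and Rezki showed that under a peak-intensity constraint, with or without an average-intensity constraint, the secrecy capacity and the boundary of the rate-equivocation region are attained by unique input distributions with finite support. We give a short proof of this theorem that needs neither Lagrange multipliers nor complex analysis. A least-squares perturbation shows that the information density is affine on the optimal support. One derivative of this density has no zero, so Rolle's theorem finishes the proof. It also bounds the number of mass points explicitly, and the bound grows linearly in the peak intensity. We then treat an average-intensity constraint alone, for which Soltani and Rezki state that the optimal support is always countably infinite. We prove this statement with one exception, in which it is false: for equal channel gains, the secrecy-capacity-achieving input has finite support exactly when the average-intensity constraint is below a positive, finite threshold.
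\end{abstract}

\section{Introduction}
We begin with the problem and the existing proofs, and then describe what is new here.

\subsection{Background}
The discrete-time Poisson wiretap channel (DT--PWC) models a pulse-amplitude-modulated optical link observed by two photon counters, one legitimate and one hostile. When the channel is degraded, its secrecy capacity is the maximum of a difference of mutual informations~\cite{Wyner}. The input alphabet is an interval, so this maximization is infinite-dimensional. The main theorem of Soltani and Rezki~\cite[Theorem~1]{SR} says that, under peak- and average-intensity constraints, the maximizer is unique and has finitely many mass points.

\subsection{Summary of Prior Work}
The proof in \cite{SR} follows the method of Smith~\cite{Smith}, which Shamai~\cite{Shamai} had adapted to the Poisson channel and Ozel \textit{et al.}~\cite{Ozel} to the Gaussian wiretap channel. It establishes weak differentiability, applies the Lagrange multiplier theorem, and derives the Karush--Kuhn--Tucker (KKT) conditions. It then continues the information density to a complex half-plane and applies the identity theorem. The resulting identity is refuted at infinity for unequal gains, and at a negative intensity for equal gains. The rate-equivocation boundary receives a further argument.

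More is known when there is no eavesdropper. Cheraghchi and Ribeiro~\cite{CR} used analyticity to prove that an average constraint alone leads to a countably infinite support. Under a peak constraint $\mathcal A$ alone, Dytso \textit{et al.}~\cite{DBS} counted the zeros in the KKT conditions with Karlin's oscillation theorem, following \cite{DYPS}. They obtained $O(\mathcal A\log^2\mathcal A)$ mass points at zero dark current. Barletta \textit{et al.}~\cite{BDS} improved this to $O(\mathcal A)$ and gave bounds for positive dark current, with Tijdeman's lemma among their tools. Fan \textit{et al.}~\cite{Fan} recently found the exact order $\mathcal A^{2/3}$.

The shortest finiteness proof we know for the Poisson channel is \cite[Section~2.1]{Fan}. It has no eavesdropper and no average constraint, and it also rests on the KKT conditions and analyticity.

\subsection{Contributions}
We reprove the main theorem of \cite{SR} together with its extension to the rate-equivocation boundary. Once existence and uniqueness are settled, the proof has two steps.
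\begin{enumerate}
\item We fit an affine function to the information density by least squares and reweight the optimal input by the residual. This preserves the constraints and increases the objective unless the residual vanishes. The step replaces weak differentiability, the multiplier theorem, and the KKT conditions.
\item We differentiate the density $n$ times. Its logarithmic part grows like $(n-2)!$, while the rest is $O(2^n)$. So some derivative has no zero, and Rolle's theorem bounds the support. The step replaces analytic continuation, the identity theorem, and the separate contradiction arguments.
\end{enumerate}
The same computation covers all channel gains and the whole boundary. It also gives an explicit bound on the support size, which \cite{SR} does not.

Both steps extend to an average constraint alone. There we recover the true part of \cite[Theorems~2 and~4]{SR} and show that the rest fails; see Table~\ref{tab}. The other results of \cite{SR}, on a mass point at the origin and on asymptotics, are not treated.

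\begin{table}[ht]
\caption{Support of the Optimal Input ($\mu=0$ Corresponds to the Secrecy Capacity)}\label{tab}
\centering
\begin{tabular}{l|l}
Constraints & Support\\ \hline
Peak, or peak and average & Finite, with an explicit bound\\
Average only; unequal gains or $\mu>0$ & Countably infinite\\
Average only; equal gains and $\mu=0$ & Finite if $\mathcal E<\mathcal E_0$, countably infinite if $\mathcal E\ge\mathcal E_0$
\end{tabular}
\end{table}

Several ingredients are borrowed. Multiplicative perturbations were used for cardinality bounds by Gohari and Anantharam~\cite{GA}. Rolle's theorem is a standard aid in counting mass points; see, e.g., \cite{Favano}, where it is applied to a second derivative. The singularity of $s\log s$ at zero, which causes the factorial growth in Step~2, is exploited through limits in \cite{SR,Fan}. Our concavity argument follows \cite{Khisti}. Gaussian counterparts of Lemma~\ref{lem:exist}, of identity \eqref{eq:identity}, and of the $\chi^2$ estimate in Section~\ref{sec:avg} appear in \cite[Lemma~1]{Liu}. The growth comparison that proves Theorem~\ref{thm:avg}(a) is that of \cite{SR}.

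\subsection{Paper Organization}
Section~\ref{sec:model} fixes the model, Section~\ref{sec:main} states the results, and Section~\ref{sec:proof} proves them. Section~\ref{sec:conc} concludes. The exceptional case of equal gains is completed in the Appendix.

\section{The Degraded Discrete-Time Poisson Wiretap Channel}\label{sec:model}

\subsection{Channel Model}
Given an input $X\ge0$, the legitimate output $Y$ and the eavesdropper's output $Z$ are Poisson with means $\Delta(\alpha_BX+\lambda_B)$ and $\Delta(\alpha_EX+\lambda_E)$. The slot length $\Delta$, the gains $\alpha_B,\alpha_E$, and the dark currents $\lambda_B,\lambda_E$ are positive. As in \cite{SR}, we assume
\begin{equation}\label{eq:deg}
\alpha_B\ge\alpha_E,\qquad \lambda_B/\alpha_B\le\lambda_E/\alpha_E,\qquad\text{not both with equality.}
\end{equation}
The constraints are $X\le\mathcal A$ and $\E X\le\mathcal E$, where $0<\mathcal A\le\infty$ and $0<\mathcal E<\infty$. A peak constraint alone is the case $\mathcal E=\mathcal A<\infty$.

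We use $S=\Delta(\alpha_BX+\lambda_B)$ as the input and put
\[
a=\Delta\lambda_B,\quad b=a+\Delta\alpha_B\mathcal A,\quad m=a+\Delta\alpha_B\mathcal E,\quad
\theta=\frac{\alpha_E}{\alpha_B},\quad \nu=\Delta(\lambda_E-\theta\lambda_B).
\]
The feasible set $\mathcal F$ consists of the laws of $S$ with $a\le S\le b$ and $\E S\le m$. Write $\pi_s(y)=e^{-s}s^y/y!$. Given $S=s$, we have $Y\sim\pi_s$ and $Z\sim\pi_t$, where throughout
\[
t=\theta s+\nu .
\]
Condition \eqref{eq:deg} says that $0<\theta\le1$, $\nu\ge0$, and $(\theta,\nu)\ne(1,0)$. We may generate $Z$ by keeping each of the $Y$ photons with probability $\theta$ and adding an independent Poisson count of mean $\nu$. Then $S\to Y\to Z$ is a Markov chain.

\subsection{The Rate-Equivocation Characterization of the DT--PWC}
As in \cite{SR}, we start from Wyner's single-letter description~\cite{Wyner}. The boundary of the rate-equivocation region is traced by the inputs that maximize $\mu I(S;Y)+(1-\mu)[I(S;Y)-I(S;Z)]$ for $\mu\in[0,1]$. With $\beta=1-\mu$, the problem is
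\begin{equation}\label{eq:problem}
\max_{F\in\mathcal F}f(F),\qquad f(F)=I(S;Y)-\beta I(S;Z).
\end{equation}
The secrecy capacity corresponds to $\mu=0$, and the ordinary capacity to $\mu=1$. Logarithms are natural. We omit the factor $1/\Delta$, which does not affect the maximizers.

\section{Main Results}\label{sec:main}
Both theorems assume the model of Section~\ref{sec:model}.

\subsection{Structure of the Optimal Distributions Under a Peak-Intensity Constraint}
\begin{theorem}\label{thm:peak}
Let $\mathcal A<\infty$. For every $\mathcal E>0$ and $\mu\in[0,1]$, problem \eqref{eq:problem} has a unique maximizer, and its support is finite. The number of mass points is at most
\begin{equation}\label{eq:N}
2eb+3+\log^+\frac{2b\log(b/a)}{\rho},\qquad\text{where}\quad \rho=1-\frac{\theta^2b}{\theta b+\nu}>0
\end{equation}
and $\log^+=\max(\log,0)$.
\end{theorem}
The proof is in Section~\ref{sec:peak}. The case $\mu=0$ contains \cite[Theorem~1 and Corollary~1]{SR}, and general $\mu$ gives \cite[Theorem~3 and Corollary~3]{SR}.

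The bound does not depend on $\mathcal E$ or $\mu$. For a fixed channel it is $2e\Delta\alpha_B\mathcal A+O(\log\mathcal A)$ as $\mathcal A\to\infty$. We do not claim that it is tight: in the first numerical example of \cite{SR} it allows $64$ mass points, and four are found there.

\subsection{Structure of the Optimal Distributions Under an Average-Intensity Constraint Alone}
\begin{theorem}\label{thm:avg}
Let $\mathcal A=\infty$. For every $\mathcal E>0$ and $\mu\in[0,1]$, problem \eqref{eq:problem} has a unique maximizer, and its support has finitely many points in each bounded interval. Moreover:
\begin{enumerate}
\item[(a)] If $\alpha_B>\alpha_E$ or $\mu>0$, the support is countably infinite.
\item[(b)] If $\alpha_B=\alpha_E$ and $\mu=0$, there is $\mathcal E_0\in(0,\infty)$ such that the support is finite for $\mathcal E<\mathcal E_0$ and countably infinite for $\mathcal E\ge\mathcal E_0$.
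\end{enumerate}
\end{theorem}
The proof is in Section~\ref{sec:avg} and the Appendix. Part (b) corrects \cite[Theorems~2 and~4]{SR}, which assert an infinite support for every $\mathcal E$. For equal gains, the argument there integrates over $\mathcal E$ an estimate that needs a single bound on the optimal supports for all $\mathcal E$. Its hypothesis bounds the support for only one value of $\mathcal E$.

\section{Proof of the Main Results}\label{sec:proof}

\subsection{Preliminaries}
For an input law $F$, let $F_Y$ and $F_Z$ be the output probability mass functions. The following lemma allows $b=\infty$.

\begin{lemma}\label{lem:exist}
The function $f$ is weakly continuous and strictly concave on $\mathcal F$, and it has a unique maximizer.
\end{lemma}
\begin{proof}
With $\eta(u)=-u\log u$,
\[
I(S;Y)=\sum_y\Big[\eta(F_Y(y))-\int\eta(\pi_s(y))\,dF(s)\Big].
\]
Each term is weakly continuous in $F$ and, by Jensen's inequality, lies in $[0,\eta(F_Y(y))]$. Since $\eta(u)\le u\sqrt y+e^{-\sqrt y}$, the terms with $y>K$ sum to at most $m/\sqrt K+\sum_{y>K}e^{-\sqrt y}$. The series therefore converges uniformly on $\mathcal F$, and the same holds for $I(S;Z)$. So $f$ is continuous. The convex set $\mathcal F$ is tight and weakly closed, hence compact, and a maximizer exists.

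Let $Q$ be Bernoulli with parameter $p\in(0,1)$, and draw $S$ from $F_Q$, where $F_0,F_1\in\mathcal F$. By the chain rule,
\[
f\big((1-p)F_0+pF_1\big)-(1-p)f(F_0)-pf(F_1)=I(Q;Y)-\beta I(Q;Z)\ge I(Q;Y|Z).
\]
Suppose that $I(Q;Y|Z)=0$. Then $\Pr(Q=1|Y=y)=\Pr(Q=1|Z=z)$ whenever $y$ can produce $z$. Any two values of $Y$ can produce a common $z$: zero if $\theta<1$, and the larger of the two if $\nu>0$. Hence $Q$ is independent of $Y$, so $F_0$ and $F_1$ induce the same law of $Y$.

That law determines the law of $S$. For bounded $S$, the factorial moments of $Y$ are the moments of $S$, and Weierstrass's approximation theorem applies. In general, use $\E(1-u)^Y=\E e^{-uS}$ for $0\le u\le1$ and the uniqueness theorem for Laplace transforms. Thus $F_0=F_1$, which proves strict concavity and uniqueness.
\end{proof}

From now on $F$ is the maximizer. Its information density is
\[
c(s)=D(\pi_s\|F_Y)-\beta D(\pi_t\|F_Z).
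\]
Define
\[
g_B(y)=\log\int e^{-s}s^y\,dF(s),\qquad g_E(z)=\log\int e^{-t}t^z\,dF(s).
\]
Since $F_Y(y)=e^{g_B(y)}/y!$ and $F_Z(z)=e^{g_E(z)}/z!$,
\begin{equation}\label{eq:c}
c(s)=s\log s-s-\sum_y\pi_s(y)g_B(y)-\beta\Big[t\log t-t-\sum_z\pi_t(z)g_E(z)\Big].
\end{equation}
Jensen's inequality and $F_Y(y)\le1$ give
\begin{equation}\label{eq:g}
y\log a-m\le g_B(y)\le\log y!,
\end{equation}
and $g_E$ satisfies similar bounds. So the series in \eqref{eq:c} may be differentiated termwise, and $c$ is smooth on $(0,\infty)$.

For any input law $G$, we have $\int D(\pi_s\|F_Y)\,dG=I_G(S;Y)+D(G_Y\|F_Y)$. This is Tops\o e's identity~\cite{Topsoe}, obtained by writing $\pi_s/F_Y=(\pi_s/G_Y)(G_Y/F_Y)$. The same holds for $Z$, and $D(G_Z\|F_Z)\le D(G_Y\|F_Y)$. Thus, if $G$ has finite mean and $D(G_Y\|F_Y)<\infty$,
\begin{equation}\label{eq:identity}
f(G)=\int c\,dG-D(G_Y\|F_Y)+\beta D(G_Z\|F_Z)\ \ge\ \int c\,dG-D(G_Y\|F_Y).
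\end{equation}
In particular, $f(F)=\int c\,dF$.

\subsection{Proof of Theorem~\ref{thm:peak}}\label{sec:peak}
Existence and uniqueness are given by Lemma~\ref{lem:exist}. The two steps described in the Introduction are the next two lemmas.

\begin{lemma}\label{lem:affine}
On every compact interval $J\subset[a,\infty)$, the density $c$ agrees $F$-almost everywhere with an affine function.
\end{lemma}
\begin{proof}
Choose an affine $\ell$ minimizing $\int_J(c-\ell)^2\,dF$, and let $h=(c-\ell)\mathbf 1_J$. The residual $h$ is bounded and orthogonal to affine functions, so
\[
\int h\,dF=\int sh\,dF=0,\qquad \int ch\,dF=\int h^2\,dF .
\]
For small $\varepsilon\in(0,1)$, the law $dG=(1+\varepsilon h)\,dF$ has the same support and mean as $F$, so it is feasible. By data processing and $\log(1+u)\le u$,
\[
D(G_Y\|F_Y)\le D(G\|F)\le\int(1+\varepsilon h)\,\varepsilon h\,dF=\varepsilon^2\int h^2\,dF.
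\]
Now \eqref{eq:identity} gives $0\ge f(G)-f(F)\ge(\varepsilon-\varepsilon^2)\int h^2\,dF$. Hence $h=0$ almost everywhere.
\end{proof}

\begin{lemma}\label{lem:derivative}
Let $b<\infty$. If $n\ge2$ and
\begin{equation}\label{eq:n}
\rho\,(n-2)!>(2b)^{n-1}\log(b/a),
\end{equation}
then $c^{(n)}$ has no zero in $[a,b]$.
\end{lemma}
\begin{proof}
Write $\nabla g(y)=g(y+1)-g(y)$. Since $\frac{d}{ds}\sum_y\pi_s(y)g(y)=\sum_y\pi_s(y)\nabla g(y)$, formula \eqref{eq:c} gives
\begin{equation}\label{eq:cn}
c^{(n)}(s)=(-1)^n\frac{(n-2)!}{s^{n-1}}\Big[1-\beta\theta\Big(\frac{\theta s}{t}\Big)^{n-1}\Big]
-\sum_y\pi_s(y)\nabla^ng_B(y)+\beta\theta^n\sum_z\pi_t(z)\nabla^ng_E(z).
\end{equation}
For $s\le b$ we have $\theta s/t\le\theta b/(\theta b+\nu)\le1$. So the first term has modulus at least $\rho\,(n-2)!/b^{n-1}$.

Because $a\le S\le b$, the definition of $g_B$ shows that $\nabla g_B$ takes values in $[\log a,\log b]$. Likewise, $\nabla g_E$ takes values in $[\log(\theta a+\nu),\log(\theta b+\nu)]$, which is no longer. Both second differences are therefore bounded in modulus by $\log(b/a)$, and each further difference at most doubles the bound. The last two terms of \eqref{eq:cn} thus total at most $2^{n-1}\log(b/a)$ in modulus. By \eqref{eq:n}, they cannot cancel the first.
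\end{proof}

By Lemma~\ref{lem:affine} with $J=[a,b]$, the law $F$ is concentrated on the zeros of $c-\ell$ in $[a,b]$. Condition \eqref{eq:n} holds for all large $n$, and then $(c-\ell)^{(n)}=c^{(n)}$ has no zero in $[a,b]$. By Rolle's theorem, $c-\ell$ has at most $n$ zeros there. So $F$ has at most $n$ mass points.

For the explicit bound, put $k=n-2$. From $(2eb)^k/k!\le e^{2eb}$ we get $k!/(2b)^k\ge e^{k-2eb}$. Hence \eqref{eq:n} holds for the least integer $k$ exceeding $2eb+\log^+\!\big(2b\log(b/a)/\rho\big)$. This gives \eqref{eq:N} and proves Theorem~\ref{thm:peak}.\hfill$\blacksquare$

\begin{remark*}
Apart from the bound \eqref{eq:N}, Theorem~\ref{thm:peak} also holds when $\lambda_B=0$ and $\lambda_E\ge0$. Lemma~\ref{lem:exist} is unchanged. The maximizer is not a point mass, since $f$ is strictly concave and vanishes on point masses. Thus $g_B$ and $g_E$ are finite. They are convex by the Cauchy--Schwarz inequality, so $\nabla g_B$ and $\nabla g_E$ are bounded below by their values at zero. They are bounded above as before. Hence $c$ is continuous on $[0,b]$ and Lemma~\ref{lem:affine} applies. Lemma~\ref{lem:derivative} holds on $(0,b]$ with $\log(b/a)$ replaced by a constant depending on $F$.
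\end{remark*}

\subsection{Proof of Theorem~\ref{thm:avg}}\label{sec:avg}
Here $b=\infty$, and Lemma~\ref{lem:exist} again gives existence and uniqueness.

\subsubsection{The support is finite in each bounded interval}
Fix $J=[a,L]$. By \eqref{eq:g}, both $g_B$ and $g_E$ satisfy $|g(y)|\le C2^y$ for some $C$, and hence $|\nabla^ng(y)|\le C3^n2^y$. The last two terms of \eqref{eq:cn} are therefore $O(3^n)$, uniformly on $J$. The first has modulus at least a fixed positive multiple of $(n-2)!/L^{n-1}$. So $c^{(n)}$ has no zero in $J$ for large $n$. Lemma~\ref{lem:affine} and Rolle's theorem show that the restriction of $F$ to $J$ has finite support. As $L$ is arbitrary, the claim follows, and every support point is a mass point.

\subsubsection{The density has an affine upper bound}
Let $V(m)$ be the maximum in \eqref{eq:problem} as a function of $m\ge a$. It is nondecreasing, and it is concave because $f$ is. For $m>a$, let $\gamma=\gamma(m)\in[0,\infty)$ be its right derivative.

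Fix $s\ge a$ and let $G=(1-\varepsilon)F+\varepsilon\delta_s$. Its mean is at most $m+\varepsilon(s-m)$, so $f(G)\le V(m)+\gamma\varepsilon(s-m)$. Bounding the divergence by the $\chi^2$ divergence gives
\[
D(G_Y\|F_Y)\le\varepsilon^2\sum_y\frac{\pi_s(y)^2}{F_Y(y)},
\]
and the sum is finite by \eqref{eq:g}. Inserting these estimates in \eqref{eq:identity} and letting $\varepsilon\to0$, we obtain
\begin{equation}\label{eq:upper}
c(s)\le V(m)+\gamma(s-m),\qquad s\ge a .
\end{equation}
Since $\int c\,dF=V(m)$ and $\E S\le m$, equality holds at every mass point of $F$, and $\gamma(\E S-m)=0$.

\subsubsection{Consequences of a finite support}
Suppose that the support is finite, with largest point $u$. Then $g_B(y)=y\log u+O(1)$ and $g_E(z)=z\log(\theta u+\nu)+O(1)$. By \eqref{eq:c},
\[
c(s)=s\log\frac{s}{eu}-\beta t\log\frac{t}{e(\theta u+\nu)}+O(1).
\]
If $\beta\theta<1$, then $c(s)/s\to\infty$ as $s\to\infty$, contradicting \eqref{eq:upper}. This proves (a).

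If $\beta=\theta=1$, then $\nu>0$ and $c(s)/s\to\log(1+\nu/u)$. So \eqref{eq:upper} shows that a finite support forces $\gamma(m)>0$. The Appendix proves the converse, and shows that $\gamma(m)>0$ exactly on an interval $(a,m_0)$ with $a<m_0<\infty$. This gives (b) with $\mathcal E_0=(m_0-a)/(\Delta\alpha_B)$.\hfill$\blacksquare$

\section{Conclusions}\label{sec:conc}
Under a peak constraint, the finiteness of the optimal input of the degraded DT--PWC follows from a least-squares perturbation and Rolle's theorem, with an explicit bound on the number of mass points. Under an average constraint alone, the same two steps give finitely many mass points in each bounded interval. The support is then infinite, except at the secrecy-capacity point with equal gains and $\mathcal E<\mathcal E_0$. We have not determined the true growth rate of the support size in the presence of an eavesdropper.

\appendix[Equal Channel Gains Under an Average-Intensity Constraint]
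Throughout, $b=\infty$, $\beta=\theta=1$, and $\nu>0$. Thus $Z$ is the sum of $Y$ and an independent Poisson count of mean $\nu$.

\subsection{An Infinite Support Forces $\gamma=0$}
An infinite support is unbounded, by Section~\ref{sec:avg}. Put $i(s)=D(\pi_s\|F_Y)$. Then
\begin{equation}\label{eq:split}
c(s)=i(s)-i(s+\nu)+\sum_z\pi_{s+\nu}(z)\,[g_E(z)-g_B(z)].
\end{equation}
By \eqref{eq:g}, $|g_B(y)|=O((1+y)^{5/4})$. The Cauchy--Schwarz inequality therefore gives, as $s\to\infty$,
\[
i'(s)=\log s-\sum_y\pi_s(y)\Big(\frac ys-1\Big)g_B(y)=O(s^{3/4}).
\]
Hence $i(s)-i(s+\nu)=o(s)$.

Fix $M>0$. Unboundedness gives $\kappa=\E[e^{-S};\,S\ge M+\nu]>0$, and $e^{g_B(z)}\ge\kappa(M+\nu)^z$. Splitting the expectation at $S=M$,
\[
e^{g_E(z)}\le\E\big[e^{-S}(S+\nu)^z\big]\le(M+\nu)^z+(1+\nu/M)^ze^{g_B(z)}\le(1+1/\kappa)\,e^{\nu z/M}e^{g_B(z)}.
\]
So \eqref{eq:split} yields $\limsup_{s\to\infty}c(s)/s\le\nu/M$ for every $M$. Equality holds in \eqref{eq:upper} at arbitrarily large $s$, and therefore $\gamma=0$.

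\subsection{The Threshold Is Positive and Finite}
Since $V$ is concave, $\gamma$ is nonincreasing and right-continuous on $(a,\infty)$. It suffices to show that $\gamma$ is positive somewhere and zero somewhere.

Because $f$ is strictly concave and vanishes on point masses, $V(m)>0$ for $m>a$. As $m\downarrow a$, the maximizers converge weakly to $\delta_a$, so $V(m)\to0$ by Lemma~\ref{lem:exist}. Thus $V$ is not constant on $(a,\infty)$, and $\gamma$ is positive somewhere.

Now suppose that $\gamma(m)>0$. Then $F$ has finite support and mean $m$. The law $dG=(s/m)\,dF$ has mean at least $m$. Equality in \eqref{eq:upper} on the support, together with \eqref{eq:identity}, gives
\begin{equation}\label{eq:biased}
V(m)\le\int c\,dG=f(G)+D(G_Y\|F_Y)-D(G_Z\|F_Z).
\end{equation}
We bound the three terms on the right.

The Poisson entropy satisfies $\frac{d}{ds}H(\pi_s)=\sum_y\pi_s(y)\log\frac{y+1}{s}\le\log(1+1/s)\le1/s$. Also $H(Y)\le H(Z)$, since $Z$ is $Y$ plus independent noise. Hence
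\[
f(G)\le\int[H(\pi_{s+\nu})-H(\pi_s)]\,dG\le\int\frac{\nu}{s}\,dG=\frac{\nu}{m}.
\]
By data processing, $D(G_Y\|F_Y)\le D(G\|F)=\int\log(s/m)\,dG$.

Finally, $(z+1)F_Z(z)/(m+\nu+1)$ is a probability mass function, and the divergence of $G_Z$ from it is nonnegative. Therefore
\[
D(G_Z\|F_Z)\ge\sum_zG_Z(z)\log\frac{z+1}{m+\nu+1}\ge\int\log\frac{s}{m+\nu+1}\,dG .
\]
The last step uses Jensen's inequality and $\E[1/(Z+1)\,|\,S=s]\le1/s$.

Substituting these bounds in \eqref{eq:biased} gives
\[
V(m)\le\frac{\nu}{m}+\log\frac{m+\nu+1}{m}\le\frac{2\nu+1}{m}.
\]
Since $V$ is positive and nondecreasing on $(a,\infty)$, this fails for large $m$. So $\gamma(m)=0$ for large $m$, which completes the proof of Theorem~\ref{thm:avg}(b).

\end{document}
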